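# Coalescent-based species tree estimation under an unknown site model: a nonlinear Farris transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The sites of a gene evolve at different speeds and under different constraints. When this mixture of processes is unknown and there is no molecular clock, even an infinitely long alignment need not determine its gene tree. We show that the rooted species tree can nevertheless be estimated under the multispecies coalescent.

Each site may draw, from an unknown law, its own stationary reversible substitution process and its own rate on every branch. Consider a tree of bounded depth with $n$ leaves and shortest internal branch $f$. Under mild regularity conditions, $O(f^{-2}\log n)$ genes of length $k\ge C\log^{13}(1/f)$ suffice. If site rates are proportional across branches, or if short branches are not adjacent, then $O\big((f^{-1}\vee f^{-2}k^{-1/2})\log n\big)$ genes suffice. This dependence on $f$ and $k$ is optimal even for the Jukes–Cantor model with a clock. Conversely, when $k\le\log^{c}(1/f)$, all fifteen rooted trees on four species can generate the same distribution of data.

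The proof uses the variation among gene trees to calibrate sequence distances against one another. It then transforms the sequences so that all pairs of species measure time on a common scale.

## 1 Introduction

A phylogenomic dataset is heterogeneous in two ways. Different genes have different genealogies, and different sites of one gene evolve under different rules. Both are known obstacles to recovering the species phylogeny. We show that the first can be used to overcome the second.

Sites differ in their speed, in the letters they tolerate, and in how their speed changes between lineages. The last phenomenon is called heterotachy. In practice one fits a parametric mixture to these effects, and some such restriction is needed for a single gene. With an unknown distribution of speeds, different trees can produce the same site distribution [SSH94]. Heterotachy with two classes of sites already allows this [MS07], and distance methods face further limits [Ste09]. Positive results for unrestricted speed distributions require a molecular clock [SSH94] or a large number of species [MR13].

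Gene trees are commonly modeled by the multispecies coalescent (MSC) [RY03]. Estimating them separately and then combining the estimates can be inconsistent when genes have bounded length [RNW19], so one seeks guarantees that start from the sequences. The unrooted species tree is identifiable under parametric reversible models [CK15, LK19]. Allman, Long and Rhodes [ALR19] allow general mixtures of reversible models on an ultrametric species tree, and show by example that their result fails without ultrametricity. We know of no identifiability result for unrestricted mixtures under the MSC without a clock-like assumption.

The best quantitative results concern the Jukes–Cantor (JC) model. To resolve a branch of length $f$, about $f^{-2}$ very short genes suffice [DNR15], as do about $f^{-1}$ very long ones [MR10]. Mossel and Roch [MR17] found the trade-off $m\asymp 1/(f^2\sqrt k)$ between the number $m$ of genes and their length $k$, under a clock. Dasarathy, Mossel, Nowak and Roch [DMNR22] removed the clock, up to logarithmic factors and for $k$ polynomial in $1/f$. Their *stochastic Farris transform* adds substitutions to slow lineages until the data look clock-like. It needs to know how substitutions accumulate. Under a mixture, the right noise for a site depends on that site's unobserved type.

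In this paper we attain the same trade-off without knowing the substitution process, the number of site classes or their distribution. The genes need only have length polylogarithmic in $1/f$, and we prove that polylogarithmic length is necessary. Our starting point is an observation of [DMNR22]: on gene trees of a fixed rooted topology, two of the three pairwise distances move together. We use it to learn a whole function, where that paper learns one additive constant.

Section 2 states the results and Section 3 describes the algorithm. The proofs are in Appendices A–F.

## 2 Background and main results

### 2.1 Basic definitions

**Species phylogeny and gene trees.** A species phylogeny $S$ is a rooted binary tree with $n\ge3$ labeled leaves and branch lengths $\tau_e$ in coalescent units. An infinite branch lies above the root. Under the MSC, one lineage starts at each leaf and moves upward, and every pair of lineages in the same branch merges at rate one. The result is a gene tree embedded in $S$. Different genes are independent.

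**Sequence data and inference problem.**

**Definition 1 (Site model).** A *site type* consists of:

- a rate matrix $Q$ on a finite state space, reversible with respect to a distribution $\pi$;
- a map from that space to the observed alphabet;
- a rate $\rho_e>0$ for each branch $e$ of $S$.

A *site model* $\nu$ is a probability law on types. Each site of each gene independently draws a type from $\nu$. Its state has law $\pi$ at the root of the gene tree and evolves with generator $\rho_eQ$ inside branch $e$. We observe the letters at the leaves.

The scale of $Q$ is unrestricted. The definition thus includes general time-reversible models with gamma rates and invariant sites, mixtures with infinitely many profiles, reversible covarion models, and heterotachy. Given $m$ genes of length $k$, we want the rooted topology of $S$. The law $\nu$ is unknown.

Let $h(\delta)$ be the probability, averaged over $\nu$, that the stationary chain with generator $Q$ shows different letters at times $0$ and $\delta$.

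**Definition 2 (Regular models).** For $\Lambda\ge2$ and $0<f\le1/2$, the class $\mathcal C(\Lambda,f)$ consists of the pairs $(S,\nu)$ such that:

1. internal branches have length at least $f$, leaf branches have length at least $1/\Lambda$, and leaves have depth at most $\Lambda$;
2. almost surely, every $\rho_e$ lies in $[1/\Lambda,\Lambda]$;
3. $h(2)-h(1)\ge1/\Lambda$.

The last condition says that some fraction of sites is neither frozen nor saturated. The model of [DMNR22] is the case of a single JC type.

### 2.2 Main result

We single out two conditions.

- **(P) Proportional rates.** On non-leaf branches, $\rho_e=\rho\mu_e$, where $\rho$ depends only on the type and $\mu_e$ only on the branch.
- **(I) Isolated short branches.** No internal branch shorter than $1/\Lambda$ has a parent branch shorter than $1/\Lambda$.

Condition (P) holds for every mixture without heterotachy, with or without a clock. Condition (I) places no restriction on $\nu$, and always holds when $n=3$.

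**Theorem 1 (Data requirement).** *For every $\Lambda$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $k\ge C\log^{13}(1/f)$. In each of the cases below, a randomized algorithm given $\Lambda,f,\varepsilon$ recovers the rooted topology of every $(S,\nu)\in\mathcal C(\Lambda,f)$ with probability at least $1-\varepsilon$:*

*(a) $m\ge Cf^{-2}\log(n/\varepsilon)$;*

*(b) (P) or (I) holds, and*
$$m\ge C\left(\frac1f\vee\frac1{f^2\sqrt k}\right)\log\frac n\varepsilon .$$
*The algorithms use a number of arithmetic operations polynomial in $n,m,k$.*

For three species, the bound in (b) is necessary up to a constant even when the sites are known to follow JC with a clock. This is essentially the lower bound of [MR17]; see Appendix F.2. Ignorance of the site model therefore costs only a constant factor in the number of genes. It does impose a minimum length on them.

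**Theorem 2 (Short genes do not suffice).** *There is an absolute constant $C$ such that the following holds for $k\ge2$ and $0<f\le\exp(-k^C)$. There are fifteen models in $\mathcal C(9,f)$, one for each rooted binary topology on four leaves, under which a gene of length $k$ has exactly the same law. In all of them $\rho_e\equiv1$, and sites follow the symmetric two-state model with speeds that vary by a factor of at most two.*

The same holds for four letters, by reading two binary sites as one. The gene length at which the species tree becomes identifiable is thus $(\log 1/f)^{\Theta(1)}$. In particular, no method that uses only the site frequencies of a concatenated alignment is consistent over this class, even for the unrooted tree. Under JC, one site per gene suffices for the unrooted tree [DNR15].

### 2.3 Proof idea and further results

**Link functions.** A rooted tree is determined by its rooted triples [SS03], so fix three leaves. For the analysis, label them so that their topology is $12|3$. Let $\tau\ge f$ be the length of their internal path, and measure time upward from their most recent common ancestor in $S$.

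We index each pair by the leaf it omits. Let $T_a$ be the coalescence time of pair $a$, and put $\tau_1=\tau_2=0$ and $\tau_3=\tau$. Then
$$T_a+\tau_a\sim\mathrm{Exp}(1),\qquad\text{and the two largest of }T_1,T_2,T_3\text{ are equal.}\tag{1}$$

The *$p$-distance* of a pair is the fraction of sites at which its letters differ. Given the gene tree, its mean is $F_a(T_a)$ for an increasing function $F_a$, which we call the *link*. Under a clock the three links agree, and pair $3$ is recognized by its excess of small distances. In our setting they are three different unknown functions.

**Identifiability.** An unknown link destroys the information in the marginal law of a distance. It preserves the ranks of the genes, and these are enough.

**Theorem 3 (Identifiability from long genes).**

*(a) Suppose that for each pair of species we observe an unknown, continuous, strictly increasing function of its coalescence time. The function may depend on the pair. The joint law of these observations determines the rooted topology and internal branch lengths of $S$.*

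*(b) Modify Definition 1 so that all sites of a gene share the same rates $(\rho_e)$, drawn for each gene from an unknown law independently of the gene tree. If $h$ is nonconstant, the joint law of the mean $p$-distances of a gene determines the unrooted topology of $S$. For $n\ge5$ it determines the rooted topology.*

Part (a) extends the identifiability theorem of [DMNR22], which assumes that additive gene tree distances are observed. Part (b) allows arbitrary variation of rates across genes and lineages, on top of an unknown mixture of substitution processes.

**Reduction to a common link.** At length $k$, the noise in a $p$-distance is of order $k^{-1/2}$. This can far exceed $f$, and it affects the three pairs differently. To prove Theorem 1, we estimate the *transfer maps* $F_b\circ F_a^{-1}$ to accuracy $o(f)$. We then turn each pair's mismatches into new coin flips whose mean has the same link for all three pairs. A coin's law is determined by its mean, so this equalizes the noise too. A version of the quantile test of [MR17] finishes the argument.

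## 3 Key ideas in the reduction

### 3.1 Preliminary step: a test based on ranks

Let $\beta_a$ be the probability that both distances involving leaf $a$ exceed their medians. This is a form of Blomqvist's medial correlation [Blo50]. Covariances of distances under the MSC are studied in [AYBG25]. We use medians because $\beta_a$ does not depend on the links.

**Proposition 1 (Median formula).** *We have*
$$\beta_3=\frac5{16}+\frac3{16}(1-e^{-\tau}),\qquad \beta_1=\beta_2\le\frac5{16}.$$

This proves Theorem 3(a), since every internal branch is the internal path of some triple. It also handles all triples for which $\tau$ is not very small.

### 3.2 The reduction step

Write $L=\log(1/f)$. Assume for now that $f$ is small, $k$ is even, and $L^{13}\le k\le f^{-2}$. Set
$$D=\lceil3L\rceil,\qquad s=D^{-2},\qquad\eta=L^{-3},\qquad\sigma=k^{-1/2},\qquad\phi=fL^{-1/8}.$$
Thus $\phi\ll f\le\sigma\ll\eta\ll s$.

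We compare the pairs near a time $t_0$. For Theorem 1(a), set $(t_0,\alpha)=(\Lambda+1,1)$. For Theorem 1(b), set $(t_0,\alpha)=(0,\sigma)$. Each of the four steps below uses a fresh set of
$$M=\lceil C_1\alpha/f^2\rceil$$
genes, where $C_1\ge1$. In particular $M\ge\sigma/f^2\ge1/f$.

The constants $c,C,C_0,r,\kappa,K$, and those implicit in $O(\cdot)$, depend only on $\Lambda$. The values of $c$ and $C$ may change between occurrences. We choose $C_1$ after all of these, and then take $f$ small. "With high probability" means with probability $1-o(1)$ as $f\to0$, uniformly over the models and over $k$. If a step is undefined, the algorithm returns an arbitrary answer.

For each gene, $Y_a$ denotes the $p$-distance of pair $a$ on the first half of the sites. Fix an arbitrary reference pair $b$.

**Step 1: Removing long branches.** Estimate each $\beta_a$ from the $Y$'s, using their empirical medians. If some estimate exceeds $5/16+\eta/16$, declare that leaf the outgroup and stop.

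**Step 2: Locating anchors.** For each $a$, let $\bar p_a$ be the empirical quantile of $Y_a$ at level $1-e^{-t_0-C_0\sigma}$.

**Proposition 2 (Initialization).** *With high probability, either Step 1 answers correctly, or it gives no answer and $\tau\le\eta$. With probability at least $1-C/C_1$, for every $a$,*
$$F_a(t_0-\tau_a+\sigma)\le\bar p_a\le F_a(t_0-\tau_a+2C_0\sigma).\tag{2}$$

From now on assume $\tau\le\eta$ and (2).

**Step 3: Learning the transfer maps.** Let $a\ne b$, and let $a'$ be the third pair. If $T_{a'}<T_a$, then $T_a=T_b$ by (1). The point $(F_a(T_a),F_b(T_b))$ then lies exactly on the graph of $F_b\circ F_a^{-1}$. Lemma 1 shows that this map extends to a holomorphic function $g_{ab}$ on a disc of constant radius $r$ about $F_a(t_0)$.

> **Key idea 1: Genes with a fixed rooted topology trace out the transfer map. The coalescent moves them along its graph, and only sequence noise moves them off it.**

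Both coordinates are noisy, so we use a polynomial version of Wald's grouping method [Wal40]. Let $\mathcal J=[\bar p_a+s,\bar p_a+r/4]$, and let $v_1,\dots,v_D$ be its Chebyshev nodes. Group $l$ consists of the genes with
$$|Y_a-v_l|\le2\eta\qquad\text{and}\qquad Y_{a'}\le\bar p_{a'}+\kappa s .$$
As in [DMNR22], one half of a gene selects it and the other half is used for estimation. Let $X$ be the number of mismatches of pair $a$ on the second half. For a polynomial $P$, define $P^\sharp$ by replacing each power $p^j$ with $\binom Xj/\binom{k/2}j$.

Let $\hat g_a$ be the polynomial of degree less than $D$ such that, in every group, the average of $\hat g_a^\sharp$ equals the average second-half $p$-distance of pair $b$. This is a $D\times D$ linear system. For the reference pair, set $\hat g_b(p)=g_{bb}(p)=p$.

**Proposition 3 (Calibration).** *With high probability, for every $a$, the polynomial $\hat g_a$ is well defined and $|\hat g_a-g_{ab}|\le C\phi$ on the complex disc $|p-\bar p_a|\le2s$.*

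**Step 4: The nonlinear Farris transform.** Applying $\hat g_a$ to a noisy distance would introduce a bias that can be much larger than $f$. We apply it to the mismatch probability itself, by simulation.

> **Key idea 2: From mismatches of unknown probability $p$, produce independent coins whose mean is, up to a negligible error, an affine function of $\hat g_a(p)$.**

Such a procedure is called a Bernoulli factory [KO94, NP05]. We use an approximate one that reads $O(1)$ sites per coin on average. Write
$$\hat g_a(p)-\bar p_b=\sum_{j<D}\gamma_j(p-\bar p_a)^j .$$

> **Algorithm 1 (One coin for pair $a$).** Choose one of three options.
>
> 1. With probability $1/2$, read two unused sites, with mismatch indicators $X_1,X_2$. Set
> $$W=K^{-1}\big(\gamma_0+\gamma_1(X_1-\bar p_a)+\gamma_2(X_1-\bar p_a)(X_2-\bar p_a)\big).$$
> 2. With probability $s^3/2$, read $D$ unused blocks of $B=\lceil4L/s^2\rceil$ sites. Let $Z_l$ be the $p$-distance of block $l$ minus $\bar p_a$, clipped to $[-s,s]$. Set
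> $$W=(Ks^3)^{-1}\sum_{j\ge3}\gamma_jZ_1\cdots Z_j .$$
> 3. Otherwise set $W=0$.
>
> Output $+1$ with probability $(1+W)/2$, and $-1$ otherwise.

Each gene now casts a vote $V_a\in\{0,1\}$ for each pair. Set $V_a=1$ if $Y_a<\bar p_a-s/4$, and $V_a=0$ if $Y_a>\bar p_a+s/4$. Otherwise produce $N$ coins from the second half of the gene, where $N$ is the largest odd integer not exceeding $k/8$. Set $V_a=1$ if their sum is negative. Set $V_a=0$ if it is positive or the sites run out. Different pairs may read the same sites.

**Proposition 4 (Reduction to a common link).** *Fix anchors and polynomials satisfying (2) and the conclusion of Proposition 3. There are $\zeta=O(\phi)$ and a continuous nonincreasing $\psi:\mathbb R\to[0,1]$, the same for all three pairs, such that for $t\ge-\tau_a$,*
$$\psi(t+\zeta)-\zeta\le\mathbb P[V_a=1\mid T_a=t]\le\psi(t-\zeta)+\zeta.\tag{3}$$
*Moreover, for some $t_*\in[t_0-\tau+\sigma,\ t_0+2C_0\sigma]$ and all $0\le u\le1$,*
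$$\psi(t_*)=\tfrac12,\qquad\psi(t_*+u)\le e^{-cku^2},\qquad1-\psi(t_*-u)\le e^{-cku^2}.\tag{4}$$

Up to an error $o(f)$, the votes behave as they would under a clock. We declare the pair with the most votes to be the closest pair.

**Proposition 5 (Voting test).** *Given the conclusion of Proposition 4, pair $3$ receives strictly the most votes with probability at least $1-C/C_1$.*

## 4 Concluding remarks

Discordance among gene trees supplies enough information to replace both the molecular clock and a parametric site model. Several questions remain open.

1. When heterotachy and adjacent short branches occur together, we prove only the bound $f^{-2}$. This is optimal up to logarithms for polylogarithmic $k$. We do not know the optimal bound for longer genes.
2. Theorem 1 assumes that all genes share the law $\nu$. For gene-specific rates, Theorem 3(b) gives identifiability but no data requirement.
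3. The exponents of $\log(1/f)$ in Theorems 1 and 2 are far apart. Our constants also grow quickly with the depth, and we have not tried to make the algorithm practical.
4. In the proof of Theorem 1, stationarity and reversibility enter only through Lemma 1. It would be useful to know which nonstationary mixtures admit a statistic with the same properties.

## References

[ADR11] E. S. Allman, J. H. Degnan and J. A. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *J. Math. Biol.* 62, 2011.

[ALR19] E. S. Allman, C. Long and J. A. Rhodes. Species tree inference from genomic sequences using the log-det distance. *SIAM J. Appl. Algebra Geom.* 3, 2019.

[AYBG25] G. Aliatimis, R. Yoshida, B. Boyacı and J. A. Grant. Covariance decomposition for distance based species tree estimation. arXiv:2506.16425.

[Blo50] N. Blomqvist. On a measure of dependence between two random variables. *Ann. Math. Statist.* 21, 1950.

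[CK15] J. Chifman and L. Kubatko. Identifiability of the unrooted species tree topology under the coalescent model with time-reversible substitution processes, site-specific rate variation, and invariable sites. *J. Theor. Biol.* 374, 2015.

[DMNR22] G. Dasarathy, E. Mossel, R. Nowak and S. Roch. A stochastic Farris transform for genetic data under the multispecies coalescent with applications to data requirements. *J. Math. Biol.* 84, 2022. Earlier version: arXiv:1707.04300.

[DNR15] G. Dasarathy, R. Nowak and S. Roch. Data requirement for phylogenetic inference from multiple loci: a new distance method. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 12, 2015.

[KO94] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.

[LK19] C. Long and L. Kubatko. Identifiability and reconstructibility of species phylogenies under a modified coalescent. *Bull. Math. Biol.* 81, 2019.

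[MR10] E. Mossel and S. Roch. Incomplete lineage sorting: consistent phylogeny estimation from multiple loci. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 7, 2010.

[MR13] E. Mossel and S. Roch. Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. *J. Math. Biol.* 67, 2013.

[MR17] E. Mossel and S. Roch. Distance-based species tree estimation under the coalescent: information-theoretic trade-off between number of loci and sequence length. *Ann. Appl. Probab.* 27, 2017.

[MS07] F. A. Matsen and M. Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. *Syst. Biol.* 56, 2007.

[NP05] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.

[RNW19] S. Roch, M. Nute and T. Warnow. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Syst. Biol.* 68, 2019.

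[RY03] B. Rannala and Z. Yang. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. *Genetics* 164, 2003.

[SS03] C. Semple and M. Steel. *Phylogenetics.* Oxford University Press, 2003.

[SSH94] M. Steel, L. Székely and M. Hendy. Reconstructing trees when sequence sites evolve at variable rates. *J. Comput. Biol.* 1, 1994.

[Ste09] M. Steel. A basic limitation on inferring phylogenies by pairwise sequence comparisons. *J. Theor. Biol.* 256, 2009.

## A Models: properties of the links

**Lemma 1.** *Let $(S,\nu)\in\mathcal C(\Lambda,f)$ and fix a triple.*

*(i) Given the gene tree, the mismatch indicators of pair $a$ are independent with mean $F_a(T_a)$. The function $F_a$ is strictly increasing and $C$-Lipschitz on $[-\tau_a,\infty)$, and has slope at least $c$ on $[-\tau_a,\Lambda+4]$.*

*(ii) Suppose that $t_0=\Lambda+1$. Alternatively, suppose that $t_0=0$, $\tau<1/\Lambda$, and (P) or (I) holds. There is a constant $r>0$, with $F_a(t_0)+r\le F_a(t_0+1)$, such that the following holds for all $a,b$. On the disc $|p-F_a(t_0)|\le r$ there is a holomorphic function $g_{ab}$ with $|g_{ab}|\le2$. It is real on the real diameter, with derivative in $[c,C]$ there, and*
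$$g_{ab}(F_a(t))=F_b(t)\quad\text{whenever $t\ge0$ and $F_a(t)$ lies in the disc.}$$

**Proof.** Fix a type. The probability of equal letters at times $0$ and $\delta$ is $\sum_A\langle\mathbf 1_A,e^{\delta Q}\mathbf 1_A\rangle_\pi$, where $A$ ranges over the preimages of the letters. By the spectral theorem, this is a convex combination of functions $e^{-\lambda\delta}$ with $\lambda\ge0$. Draw $\lambda$ according to these weights, jointly with the type.

All generators used by one site are multiples of its $Q$. Reversibility therefore gives
$$F_a(t)=1-\mathbb E\,e^{-\lambda\delta_a(t)},$$
where $\delta_a(t)$ is the total $\rho$-weighted length of the two paths from the pair's leaves up to time $t$. We have $\delta_a\ge2\Lambda^{-2}$, and its slope lies in $[2/\Lambda,2\Lambda]$. Also $\delta_a(t)\le C$ for $t\le\Lambda+4$.

Since $\lambda e^{-\lambda\delta}\le1/\delta$, the function $F_a$ is $C$-Lipschitz. Since $e^{-\lambda}-e^{-2\lambda}\le\min(\lambda,1/\lambda)$, the third condition of Definition 2 gives
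$$\mathbb P\big[1/(2\Lambda)\le\lambda\le2\Lambda\big]\ge1/(2\Lambda).$$
This yields strict monotonicity and the lower bound on the slope, proving (i).

For (ii), consider the times $t\ge0$ within $1/\Lambda$ of $t_0$. On this interval the site rate has the form $\rho\mu(t)$, with $\rho\in[1/\Lambda,\Lambda]$ random and $\mu(t)\in[\Lambda^{-2},\Lambda^2]$ deterministic. Under (P) this is the assumption, normalized so that $\mu=1$ above the root. In the other cases the interval lies in a single branch. For $t_0=\Lambda+1$, it is the root branch. Under (I), it is the branch just above time $0$, because $\tau<1/\Lambda$.

On this interval, $F_a(t)=\Phi_a\big(\int_{t_0}^t\mu\big)$, where
$$\Phi_a(u)=1-\mathbb E\,e^{-\lambda(\delta_a(t_0)+2\rho u)}.$$
On $|u|<\Lambda^{-3}$ this function is holomorphic, with $|1-\Phi_a|\le1$ and $\Phi_a'(0)\in[c,C]$. By Cauchy's estimates, $|\Phi_a'-\Phi_a'(0)|\le\Phi_a'(0)/2$ for every $a$ on a common disc of constant radius. Thus $\Phi_a$ is injective there, and its image contains a disc of constant radius about $F_a(t_0)$. Set $g_{ab}=\Phi_b\circ\Phi_a^{-1}$. For small $r$, part (i) confines the relevant times $t$ to a small neighborhood of $t_0$, and all the claims follow. ∎

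## B Identifiability result: proofs

**Proof of Proposition 1.** Since the links are increasing, we may work with the $T_a$. Their medians are $\log2-\tau_a$.

Suppose first that three lineages are present at time $0$. Two specified pairs are both unmerged at time $u$ with probability
$$e^{-3u}+\int_0^ue^{-3v}e^{-(u-v)}\,dv=\tfrac12(e^{-u}+e^{-3u}).$$
So for $0\le u\le t$, the first is unmerged at time $u$ and the second at time $t$ with probability $\frac12e^{-t}(1+e^{-2u})$. At $u=t=\log2$ this is $5/16$.

Three lineages reach time $0$ with probability $e^{-\tau}$. Otherwise $T_1=T_2$ is a single $\mathrm{Exp}(1)$ variable. Therefore
$$\beta_3=\tfrac12(1-e^{-\tau})+\tfrac5{16}e^{-\tau}.$$
If $\tau\le\log2$, taking $u=\log2-\tau$ and $t=\log 2$ gives $\beta_1=e^{-\tau}/4+e^\tau/16$. This decreases from $5/16$ to $1/4$ on that range. If $\tau>\log2$, the event that $T_3$ exceeds its median is decided before time $0$. It is then independent of $T_2$, and $\beta_1=1/4$. By symmetry $\beta_2=\beta_1$. ∎

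**Proof of Theorem 3(b).** The mean $p$-distances of a gene are $p_{xy}=h(\delta_{xy})$, where $\delta$ is its rate-weighted tree metric. The spectral representation above shows that $h$ is strictly increasing.

Let $g$ be any strictly increasing function, on an interval containing the $p_{xy}$ almost surely, such that $(g(p_{xy}))$ almost surely satisfies the four-point condition. That is, for every quartet, the two largest of the three sums $g(p_{xy})+g(p_{zw})$ are equal. This requirement involves only the observed law, and $h^{-1}$ satisfies it.

Fix a quartet. Condition on the rates and on its rooted gene topology, and let $xy$ be a cherry of that topology. Condition also on the positions of the other two coalescences. The coalescence point of $x$ and $y$ then has no atoms. Moving it changes $p_{xy}$ strictly monotonically and leaves the other five distances fixed. Hence $g(p_{xy})+g(p_{zw})$ almost surely differs from the other two sums. By the four-point condition it is the smallest.

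Every admissible $g$ therefore recovers the true quartets of the gene tree. The observed law thus determines the law of the unrooted gene tree topology. By [ADR11], the latter determines the unrooted species topology, and the rooted one when $n\ge5$. ∎

## C Main theorem: proof

**Proof of Theorem 1.** The class $\mathcal C(\Lambda,f)$ grows as $f$ decreases. By enlarging $C$, we may assume that $f$ is below any given constant depending on $\Lambda$. By discarding sites, we may assume that $k$ is even and $L^{13}\le k\le f^{-2}$. In case (b), the resulting $\sigma/f^2$ is at most a constant times the original $f^{-1}\vee f^{-2}k^{-1/2}$.

By Propositions 2–5, the four steps resolve a given triple correctly with probability at least $1-C/C_1-o(1)$. Choose $C_1$ large, and then $f$ small, so that this is at least $3/4$.

Repeat on $O(\log(n/\varepsilon))$ disjoint batches of $4M$ genes and take the majority answer. The error probability for a triple is then at most $\varepsilon/n^3$. Use the same batches for all triples, apply a union bound, and assemble the tree from its triples [SS03]. ∎

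We will use Hoeffding's inequality in the form
$$\mathbb P\big[\pm(Y_a-F_a(T_a))\ge u\mid T_a\big]\le e^{-ku^2}.\tag{5}$$
Since $k\ge L^{13}$ and $M\le f^{-3}$, with high probability
$$|Y_a-F_a(T_a)|\le L^{-4}\quad\text{for all pairs and all genes of a given step.}\tag{6}$$

**Proof of Proposition 2.** Consider Step 1. Since $M\ge1/f$, with high probability the empirical median of each $T_a$ is within $L^{-4}$ of its true median. By (6) and Lemma 1(i), a gene's $Y_a$ exceeds the empirical median exactly when its $T_a$ exceeds the true median, unless $T_a$ is within $O(L^{-4})$ of that median. With high probability these exceptions form a fraction $O(L^{-4})$ of the genes.

Each $\beta_a$ is therefore estimated within $O(L^{-4})\le\eta/32$, with high probability. By Proposition 1, only leaf $3$ can then pass the threshold. If it does not, then $\frac3{16}(1-e^{-\tau})\le\frac3{32}\eta$, so $\tau\le\eta$.

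For Step 2, let $-\tau_a\le t\le\Lambda+3$. The density of $T_a$ is at most one, so (5) and Lemma 1(i) give
$$\big|\mathbb P[Y_a\le F_a(t)]-\mathbb P[T_a\le t]\big|\le\mathbb E\,e^{-ck(|T_a-t|\wedge1)^2}\le C\sigma .$$
Choose $C_0$ large compared with this $C$ and with $e^{t_0}$. The distribution function of $Y_a$ is then at least $\sigma$ below the chosen level at the left endpoint in (2). It is at least $\sigma$ above that level at the right endpoint. Both values are $O(\alpha)$. By Chebyshev's inequality, (2) fails with probability at most $C\alpha/(M\sigma^2)\le C/C_1$. ∎

## D Reduction to a common link: proofs

Throughout this section $\tau\le\eta$ and (2) holds. Lemma 1(ii) applies, and for every $a$,
$$|\bar p_a-F_a(t_0)|=O(\eta)=o(s).\tag{7}$$

### D.1 Proof of Proposition 3

**Lemma 2.** *Let $X\sim\mathrm{Bin}(k/2,p)$. Let $P$ have degree less than $D$ and satisfy $|P|\le H$ on the complex disc of radius $R$ about $p$, where $kR^2\ge D$. Then $\mathbb EP^\sharp=P(p)$ and $\operatorname{Var}P^\sharp\le2H^2/(kR^2)$.*

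**Proof.** Write $X$ as a sum of independent indicators $X_i$. Then $P^\sharp$ is the unique symmetric multi-affine polynomial in the $X_i$ that agrees with $P$ on the diagonal. Consequently
$$P^\sharp=\sum_j\frac{P^{(j)}(p)}{j!}\binom{k/2}j^{-1}\sum_{|I|=j}\ \prod_{i\in I}(X_i-p).$$
The products are orthogonal, and they are centered for $j\ge1$. Put $x=1/(2kR^2)\le1/(2D)$. Cauchy's estimates and $\binom{k/2}j\ge(k/2j)^j$ give
$$\operatorname{Var}P^\sharp\le H^2\sum_{1\le j<D}(jx)^j\le H^2x\sum_{j\ge1}j2^{1-j}=4H^2x.\qquad∎$$

**Proof of Proposition 3.** Fix $a\ne b$ and write $g=g_{ab}$.

*The groups have the right topology.* Assume (6). By (7), a gene in group $l$ satisfies
$$|F_a(T_a)-v_l|\le3\eta,\qquad F_a(T_a)\ge F_a(t_0)+s/2,\qquad F_{a'}(T_{a'})\le F_{a'}(t_0)+2\kappa s .$$
Thus $T_a\ge t_0+cs$ and $T_{a'}\le t_0+C\kappa s$. Choose $\kappa$ small enough that $T_{a'}<T_a$. Then $T_b=T_a>0$, and
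$$F_b(T_b)=g(F_a(T_a)).\tag{8}$$

*The groups are large.* Under (6), a gene belongs to group $l$ if $|F_a(T_a)-v_l|\le\eta$ and $T_{a'}\in[t_0,t_0+c's]$, for a small constant $c'$. The first condition describes an interval of length at least $c\eta$ inside $[t_0+cs,t_0+1]$. On $\{0<u<t\}$, the density of $(T_{a'},T_a)$ is $e^{-\tau-2u-t}$. The two conditions therefore have probability at least $cs\eta\ge cL^{-5}$. By Chernoff's bound, with high probability every group has at least $cML^{-5}$ genes.

Now condition on the gene trees and the first halves of the genes, with these properties holding. The second halves are still independent, with their original conditional laws.

*The system is well conditioned.* Let $U_0=1$. For $1\le j<D$, let $U_j$ be $\sqrt2$ times the Chebyshev polynomial of degree $j$, transported affinely to $\mathcal J$. By discrete orthogonality, $A^\circ=(U_j(v_l))_{l,j}$ is $\sqrt D$ times an orthogonal matrix.

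Within complex distance $x\le1$ of $[-1,1]$, the Chebyshev polynomial of degree $j$ is bounded by $e^{Cj\sqrt x}$. Since $s=D^{-2}$ and $\mathcal J$ has length at least $r/8$, we get $|U_j|\le C$ on the complex $4s$-neighborhood $\Omega$ of $\mathcal J$.

In this basis the system has matrix $A$, where $A_{lj}$ is the average of $U_j^\sharp$ over group $l$. Cauchy's estimate gives
$$|\mathbb EA_{lj}-A^\circ_{lj}|\le C\eta/s=O(1/L).$$
Lemma 2 with $R=s$ gives $\operatorname{Var}A_{lj}=O(L^{-9})$. Hence $A-A^\circ$ has expected squared Frobenius norm $O(1)$. With high probability, the smallest singular value of $A$ is at least $\sqrt D/2$.

*The residual is small.* Let $P$ be the Taylor polynomial of $g$ at $F_a(t_0)$ of degree $D-1$. On the disc of radius $r/2$ about that point, which contains $\Omega$,
$$|P-g|\le4\cdot2^{-D}\le f^2 .$$
Let $e_l$ be the average over group $l$ of the second-half $p$-distance of pair $b$ minus $P^\sharp$. By (8), $|\mathbb Ee_l|\le f^2$. Lemma 2 with $R=r/8$ gives $\operatorname{Var}e_l\le CL^5/(kM)$. Since $kM\ge\sqrt k/f^2\ge L^{13/2}/f^2$,
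$$\mathbb E\|e\|_2^2\le Df^4+\frac{CL^6}{kM}\le Cf^2L^{-1/2}.$$
So $\|e\|_2\le\phi$ with high probability.

The coefficient vector of $\hat g_a-P$ in the basis $(U_j)$ is $A^{-1}e$. Its $\ell^1$ norm is at most $\sqrt D\,\|A^{-1}e\|_2\le2\phi$. Therefore $|\hat g_a-g|\le C\phi$ on $\Omega$, which contains the disc $|p-\bar p_a|\le2s$. ∎

### D.2 Proof of Proposition 4

*The coins are well defined.* Apply Cauchy's estimates at $\bar p_a$, with radius $r/2$ for $g_{ab}-\bar p_b$ and radius $2s$ for $\hat g_a-g_{ab}$. This gives
$$|\gamma_j|\le3(2/r)^j+C\phi(2s)^{-j}.$$
Since $\phi=o(s^3)$, there is a constant $K\ge1$ such that
$$|\gamma_0|+|\gamma_1|+|\gamma_2|\le K,\qquad\sum_{j\ge3}|\gamma_j|s^j\le Ks^3.\tag{9}$$
Thus $|W|\le1$ always.

*The sites suffice.* We have $s^3DB\le2$. Except with probability $e^{-Ns^3/6}=O(f^2)$, at most $Ns^3$ coins use the second option. The $N$ coins then read at most $4N\le k/2$ sites. Up to an error $O(f^2)$, we may therefore assume an unlimited supply of sites. Given the gene tree, the coins of a pair are then independent, identically distributed, and independent of $Y_a$.

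*The coins have the right mean.* Condition on $T_a=t$. Put $p=F_a(t)$, $u=p-\bar p_a$ and $\tilde u=\mathbb EZ_1$. A coin has mean
$$\frac1{2K}\Big(\gamma_0+\gamma_1u+\gamma_2u^2+\sum_{j\ge3}\gamma_j\tilde u^j\Big).$$
If $|u|\le s/2$, clipping occurs with probability at most $2e^{-Bs^2/2}\le2f^2$, so $|\tilde u-u|\le2f^2$. By (9), the last sum has bounded derivative in $\tilde u$ on $[-3s/4,3s/4]$. For $|u|\le s/2$, the mean is therefore
$$\frac{g_{ab}(F_a(t))-\bar p_b+O(\phi)}{2K}.\tag{10}$$

*The common link.* Set $\bar F=F_b$ on $[0,\infty)$. If $t_0=0$, set $\bar F=g_{3b}\circ F_3$ on $[-\tau,0]$. In both cases extend $\bar F$ continuously to the left with slope one. Its slope lies in $[c,C]$ on $(-\infty,\Lambda+4]$. By Lemma 1 and (7),
$$g_{ab}(F_a(t))=\bar F(t)\quad\text{whenever }|F_a(t)-\bar p_a|\le s.\tag{11}$$
Let $t_*=F_b^{-1}(\bar p_b)$. It lies in the stated range by (2). Also $\bar F(t_*)=\bar p_b$, because $t_*<0$ can occur only when $t_0=0$ and $b=3$.

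Let $\Psi(x)$ be the probability that $N$ independent signs of mean $x$ have a negative sum. Extend $\Psi$ by constants outside $[-1,1]$, and define
$$\psi(t)=\Psi\left(\frac{\bar F(t)-\bar p_b}{2K}\right).$$
Symmetry and Hoeffding's inequality give (4).

Take $\zeta$ to be a large constant times $\phi$. By (10) and (11), when $|u|\le s/2$ the coins have a negative sum with probability between $\psi(t+\zeta)$ and $\psi(t-\zeta)$. It remains to account for the screening by $Y_a$.

If $|u|\le s/8$, then by (5) the coins decide the vote except with probability $O(f^2)$. This gives (3), since $f^2=o(\zeta)$.

If $u>s/8$, then $t\ge t_0+cs$ by (7), while $|t_*-t_0|=O(\eta)$. Thus $\psi(t\pm\zeta)=O(f^2)$ by (4). The vote also equals one with probability $O(f^2)$. Indeed, for $u>s/2$ the screening sets it to zero except with that probability. For $u\le s/2$, both $Y_a<\bar p_a-s/4$ and a negative sum have probability $O(f^2)$. So (3) holds again. The case $u<-s/8$ is symmetric. ∎

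## E Voting test: robustness analysis

**Proof of Proposition 5.** Let $q_a=\mathbb P[V_a=1]$. Let $T\sim\mathrm{Exp}(1)$, and let $\Theta$ be an independent extended real random variable with $\mathbb P[\Theta\ge t]=\psi(t)$. By (1) and (3), for $a=1,2$,
$$q_3\ge\mathbb P[T\le\Theta+\tau-\zeta]-\zeta,\qquad q_a\le\mathbb P[T\le\Theta+\zeta]+\zeta .$$

By (4), $\Theta\in[t_*,t_*+1]$ with probability at least $1/3$. On this event consider the interval
$$(\Theta+\tau-f+\zeta,\ \Theta+\tau-\zeta].$$
It has length $f-2\zeta$. It lies above $\Theta+\zeta$ because $\tau\ge f$. It lies in $[0,\Lambda+3]$ because $t_*+\tau\ge\sigma\ge f$ and $t_*+\tau\le t_0+o(1)$. Since $\zeta=o(f)$,
$$q_3-q_a\ge\tfrac13e^{-\Lambda-3}(f-2\zeta)-2\zeta\ge cf .$$

Next, $q_a\le C\alpha$. This is trivial if $\alpha=1$. If $t_0=0$, then (4) gives
$$q_a\le\mathbb P[T\le t_*+\zeta]+\int_0^1e^{-cku^2}du+e^{-ck}+\zeta\le C\sigma .$$

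The variable $V_3-V_a$ has variance at most $q_3+q_a$, and the genes are independent. By Chebyshev's inequality, pair $a$ receives at least as many votes as pair $3$ with probability at most
$$\frac{(q_3-q_a)+2q_a}{M(q_3-q_a)^2}\le\frac{C(f+\alpha)}{Mf^2}\le\frac C{C_1}.\qquad∎$$

## F Lower bounds: proofs

### F.1 Proof of Theorem 2

The law of a gene of length $k$ is determined by finitely many moments. We show that, on a star tree, changes in the speed distribution can move these moments in every direction. Such changes can then cancel the effect of short internal branches. Here "poly" denotes a quantity at most $k^{C}$ for an absolute constant $C$.

**Moments.** Write the states as $\pm1$. A site of speed $\lambda\in[1,2]$ has correlation $e^{-\lambda\delta/2}$ across distance $\delta$. Place leaf $x$ at depth $2d_x$, and measure time from the root of $S$.

Let $\mathcal E$ consist of the six pairs of leaves and the set $1234$. Let $H_{xy}$ be the coalescence time of $x$ and $y$, and let $H_{1234}$ be the smallest of the three sums $H_{xy}+H_{zw}$. For $E\in\mathcal E$ and a finite measure $\nu$ on $[1,2]$, put
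$$d_E=\sum_{x\in E}d_x,\qquad X_E=\int e^{-\lambda(d_E+H_E)}\,\nu(d\lambda).$$
When $\nu$ is the speed distribution, $X_E$ is the conditional mean of the product of the states in $E$. Products of an odd number of states have conditional mean zero. The law of a gene is therefore determined by
$$m_{\mathbf a}=\mathbb E\prod_EX_E^{a_E},\qquad\mathbf a\in\mathbb Z_{\ge0}^{\mathcal E},\quad1\le|\mathbf a|\le k .$$
Let $m_{\mathbf 0}$ be the total mass of $\nu$. Write $\mathbf m_S(\nu)$ for the vector of these $R=\binom{k+7}7$ numbers.

Let $S_0$ be the star tree, in which all four lineages enter the root branch at time $0$. Integrating over the waiting times gives, for $b_E\ge0$,
$$\mathbb E\,e^{-\sum_Eb_EH_E}=\sum_{\text{merger sequences}}\ \prod_{j=2}^4\Big(\binom j2+\sum_En_{j,E}b_E\Big)^{-1}.\tag{12}$$
Here $n_{j,E}\in\{0,\dots,|E|/2\}$ is the coefficient in $H_E$ of the time spent with $j$ lineages. In the first stage it equals $|E|/2$. The same formula applies to a subset of the leaves. All expectations in the next two lemmas are under $S_0$.

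**Lemma 3.** *There are an integer $N_1=\mathrm{poly}$ and numbers $\lambda_E\in[1,2]\cap N_1^{-1}\mathbb Z$, in any prescribed strict order, such that for every pair $xy$ the functions*
$$\mathbb E\big[e^{-\sum_Ea_E\lambda_EH_E}\,\big|\,H_{xy}\big],\qquad|\mathbf a|<k,$$
*are linearly independent.*

**Proof.** Take $xy=12$, and put $b_E=a_E\lambda_E$. It suffices to prove independence of the rational functions
$$\mathcal L_{\mathbf a}(\theta)=\mathbb E\,e^{-\theta H_{12}-\sum_Eb_EH_E}.$$
Let $u=u(\mathbf a)$ be the number of leaves in the union of $\{1,2\}$ and the sets with $a_E>0$. Apply (12) to those $u$ leaves. Every pole has the form
$$-\binom j2-\sum_El_E\lambda_E,\qquad2\le j\le u,\quad l_E\in\{0,\dots,2k\}.\tag{13}$$
The only candidate with $j=u$ is $\theta_{\mathbf a}=-\binom u2-\sum_E\frac{|E|}2b_E$.

Suppose that distinct indices $(j,(l_E))$ in (13) give distinct numbers, and that each $\mathcal L_{\mathbf a}$ has nonzero residue at $\theta_{\mathbf a}$. In a nontrivial linear relation, choose a participating $\mathbf a$ with $u(\mathbf a)$ maximal. No other participating function has a pole at $\theta_{\mathbf a}$, which is a contradiction.

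We now show that the residues are not identically zero. Each is a rational function of $(b_E)_{E\ne12}$. It is regular on the nonnegative orthant: at $\theta_{\mathbf a}$, the later factors in (12) are negative until $1$ and $2$ merge, and positive afterward. So it is enough to evaluate it at the indicator vector of a subfamily of the support of $\mathbf a$.

For $u=2$, the residue is $1$. For $u=3$, say on the leaves $1,2,3$, it is
$$\frac1{1+b_{13}+b_{23}}-\frac1{2+b_{13}}-\frac1{2+b_{23}},$$
which equals $-1/3$ at $(1,0)$ and at $(0,1)$.

For $u=4$, the support contains, up to symmetry, one of the four families in the table below. The transform for three lineages with pair weights $x,y,z$ is
$$\mathcal K(x,y,z)=\frac1{3+x+y+z}\Big(\frac1{1+x+y}+\frac1{1+x+z}+\frac1{1+y+z}\Big).$$
Summing over the six possible first mergers gives the following residues.

| Family | Residue | Value |
|---|---|---|
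| $\{34\}$ | $\frac12-\frac16+4\mathcal K(-7,1,0)$ | $7/45$ |
| $\{1234\}$ | $\frac12-\frac16+4\mathcal K(-8,1,0)$ | $1/7$ |
| $\{13,14\}$ | $\mathcal K(1,1,0)+2\mathcal K(-8,1,0)+2\mathcal K(-7,1,0)+\mathcal K(-8,2,0)$ | $3/35$ |
| $\{13,24\}$ | $\mathcal K(1,1,0)+2\mathcal K(-8,1,0)+2\mathcal K(-7,1,0)+\mathcal K(-8,1,1)$ | $26/315$ |

Over all six pairs, our requirements thus say that poly many nonzero polynomials of bounded degree do not vanish at $(\lambda_E)$. Their product has degree poly. It cannot vanish on a grid having more points in each coordinate than its degree. Choose such a grid in a product of seven disjoint subintervals of $[1,2]$, arranged in the prescribed order. ∎

The derivative of $m_{\mathbf a}$ in the direction of a point mass at $\theta$ is
$$J_{\mathbf a}(\theta)=\sum_Ee^{-\theta d_E}\,\mathbb E\Big[\frac{\partial X^{\mathbf a}}{\partial X_E}\,e^{-\theta H_E}\Big]\quad(\mathbf a\ne\mathbf 0),\qquad J_{\mathbf 0}=1 .$$

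**Lemma 4.** *There are $d\in[1,2]^4$, a probability measure $\nu_0$ on $[1,2]$, and $\theta_1,\dots,\theta_R\in[1,2]$ such that the matrix $J=(J_{\mathbf a}(\theta_i))$, evaluated at $\nu_0$, satisfies $|\det J|\ge e^{-\mathrm{poly}}$.*

**Proof.** We take $\nu_0$ with mass $w_E$ at $\lambda_E$. At first we allow arbitrary positive $w$ and $d$.

*The functions $J_{\mathbf a}$ are independent for some $(w,d)$.* Let $d^\circ=(1,2,4,8)$, so that the $d_E^\circ$ are distinct. In Lemma 3, order the $\lambda_E$ oppositely to the $d_E^\circ$. There is then a convex piecewise linear function with pieces $c_E-\lambda_Ex$, whose $E$-th piece is the unique maximum at $x=d_E^\circ$.

Set $w_E=e^{zc_E}$ and $d=zd^\circ$. As $z\to\infty$,
$$\frac{X_E}{w_Ee^{-\lambda_Ed_E}}\longrightarrow e^{-\lambda_EH_E}\quad\text{uniformly.}$$
Linear independence of a finite family is an open condition. For large $z$, Lemma 3 therefore gives the following for every pair $xy$ and every polynomial $\chi$ of degree less than $k$:
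$$\mathbb E[\chi(X)\mid H_{xy}]=0\quad\Longrightarrow\quad\chi=0.\tag{14}$$

Suppose that $\sum_{\mathbf a}q_{\mathbf a}J_{\mathbf a}\equiv0$, and put $P(X)=\sum_{\mathbf a\ne\mathbf 0}q_{\mathbf a}X^{\mathbf a}$. By (12), each $\mathbb E[\partial_EP(X)e^{-\theta H_E}]$ is rational in $\theta$. The functions $1$ and $e^{-\theta d_E}$ are independent over the rational functions. Hence $q_{\mathbf 0}=0$, and uniqueness of Laplace transforms gives $\mathbb E[\partial_EP(X)\mid H_E]=0$ for every $E$.

By (14), $P$ depends only on $X_{1234}$. That variable is a function of $H_{1234}$ and has no atoms, so $\partial_{1234}P=0$ as well. Thus every $q_{\mathbf a}$ vanishes.

*They are independent on a grid of polynomial size.* By (12), the rational functions occurring in the $J_{\mathbf a}$ have the common denominator
$$\prod_{l=1}^{(6+4k)N_1}(\theta+l/N_1)^3(2\theta+l/N_1)^3 .$$
After multiplying by it, the $J_{\mathbf a}$ are sums of at most eight real exponentials with polynomial coefficients of degree poly. By repeated use of Rolle's theorem, a nonzero function of this form has at most poly real zeros.

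The $J_{\mathbf a}$ are therefore independent on $[1,2]\cap N_2^{-1}\mathbb Z$ for some multiple $N_2=\mathrm{poly}$ of $N_1$. Fix $\theta_1,\dots,\theta_R$ in this grid with $\det J\ne0$.

*The determinant is not too small.* With the $\lambda_E$ and $\theta_i$ fixed, $\det J$ is a nonzero polynomial of degree poly in $w$ and in the variables $y_x=e^{-d_x/N_2}$. By (12), its coefficients become integers after multiplication by
$$\big(((6+4k)N_2)!\big)^{3R}\le e^{\mathrm{poly}}.$$
It is homogeneous in $w$, so its restriction to $\sum_Ew_E=1$ is still nonzero.

By the grid argument used above, it is nonzero at a rational point with common denominator poly, with $w$ a probability vector and all $y_x\in[e^{-2/N_2},e^{-1/N_2}]$. At that point $d\in[1,2]^4$. The determinant there is a nonzero rational number with denominator at most $e^{\mathrm{poly}}$. ∎

**Proof of Theorem 2.** Take $d$, $\nu_0$ and the $\theta_i$ from Lemma 4. For any rooted binary topology, let $S$ have internal branches of length $f$ and leaf depths $2d_x$. With probability $1-O(f)$, no coalescence occurs below the root. Conditionally on this event, the gene tree has its law under $S_0$. For measures of mass at most two, it follows that
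$$\|\mathbf m_S(\nu)-\mathbf m_{S_0}(\nu)\|_\infty=O(2^kf).$$

Let $\nu_v$ be $\nu_0$ with additional mass $v_i$ at $\theta_i$. For $0<\epsilon\le1/(2R)$, put $v^\circ=(\epsilon,\dots,\epsilon)$, and define on the cube $[0,2\epsilon]^R$
$$\mathcal T(v)=v-J^{-1}\big(\mathbf m_S(\nu_v)-\mathbf m_{S_0}(\nu_{v^\circ})\big).$$
The first and second derivatives of $v\mapsto\mathbf m_{S_0}(\nu_v)$ are bounded by $e^{\mathrm{poly}}$ on this cube. Lemma 4 and Cramer's rule give $\|J^{-1}\|\le e^{\mathrm{poly}}$. By Taylor's theorem,
$$\|\mathcal T(v)-v^\circ\|_\infty\le e^{\mathrm{poly}}(\epsilon^2+f).$$
For a suitable $\epsilon=e^{-\mathrm{poly}}$ and all $f\le\epsilon^2$, the right side is at most $\epsilon$. Brouwer's theorem gives a fixed point $v\ge0$, at which
$$\mathbf m_S(\nu_v)=\mathbf m_{S_0}(\nu_{v^\circ}).$$

The right side does not depend on the topology. In particular, all fifteen measures have mass $1+R\epsilon$. Dividing by this number gives probability measures whose moments still agree, so the laws of a gene agree.

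Finally, the leaf branches have length at least one and the depths are at most four. Also $\frac12(e^{-\lambda/2}-e^{-\lambda})\ge1/9$ on $[1,2]$. The models therefore lie in $\mathcal C(9,f)$. ∎

### F.2 The number of genes

The bound of [MR17] is stated for the distance between two species. For completeness, we check that it holds for the full sequences of three species.

Use JC with unit rates, leaf depths $2$ and internal branch length $f$. When $a$ is the closest pair, a gene has law
$$P_a=e^{-f}P_0+(1-e^{-f})P_a',$$
where $P_0$ is its law on the star tree. Because of the common component, every test between $P_1$ and $P_2$ from $m$ genes has worst-case error at least $\frac12e^{-fm}$.

Now suppose that $k\le f^{-2}$. Let $P_{u,t}$ be the law of the $k$ sites when pair $a$ merges at time $u$ and the last merger is at time $t$. Let $T\sim\mathrm{Exp}(1)$. Then
$$P_a'=\mathbb E\,P_{U,T},\qquad P_0\ge c\sigma\,\mathbb E\,P_{U',U'+T},$$
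where $U\in[-f,0]$, $U'$ is uniform on $[0,\sigma]$, and both are independent of $T$.

Single-site probabilities are bounded below and are Lipschitz in $(u,t)$. Joint convexity of $(x,y)\mapsto x^2/y$ therefore gives, summing over alignments,
$$\sum\frac{(P_a')^2}{P_0}\le\frac C\sigma\big(1+C(f+\sigma)^2\big)^k\le C\sqrt k .$$
It follows that $\mathrm{KL}(P_1\|P_2)\le\chi^2(P_1\|P_2)\le Cf^2\sqrt k$. By the Bretagnolle–Huber inequality, the worst-case error is at least $\frac14e^{-Cmf^2\sqrt k}$. Combining the two bounds, error at most $\varepsilon\le1/8$ requires
$$m\ge c\left(\frac1f\vee\frac1{f^2\sqrt k}\right)\log\frac1\varepsilon .\qquad∎$$
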